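# A Sharp Width Requirement for Gradient-Trained Implicit Generative Priors in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural adaptive empirical Bayes (NA-EB), proposed by Liu and Wang (2024), produces the $D$ weights of a model with a generator network and fits the generator to the data. This adds about $100D$ hyperparameters, and its authors ask whether fewer can give the same uncertainty quantification. We prove a lower bound in well-conditioned linear regression with $n\le D/2$ observations and standardized data. Consider a ReLU generator of any depth whose last hidden layer has $k$ units, trained from the default initialization by full-batch gradient ascent with stable step sizes. If $n/k^2$ is large, then with high probability, at every iteration, the average predictive variances at the training inputs and at inputs orthogonal to them agree up to a factor $1+O(k/\sqrt n)$. Telling the two kinds of input apart therefore takes at least order $D\sqrt n$ hyperparameters, whatever the stopping rule. The order $k^2$ is optimal for the class of runs considered. For one linear hidden layer with $r$ latent variables, Gaussian initialization and gradient flow, we find the exact asymptotic threshold: all uncertainty vanishes when $n$ exceeds $k(1+\sqrt{1+k/r})^2$, and a positive fraction survives below this value.

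*Key words*: empirical Bayes; hypernetwork; implicit bias; phase transition; variational inference

## 1 Introduction

A Bayesian predictor should be less certain about inputs on which the data are silent. Linear regression with more weights than observations gives the simplest test. If a new input is orthogonal to all training inputs, the likelihood says nothing about its response. Under an isotropic Gaussian prior, the posterior keeps the whole prior variance there, while its variance at the training inputs falls below the noise level.

Generating weights with a second network is a common way to obtain flexible weight distributions (Krueger et al., 2017; Atanov et al., 2019). In NA-EB, Liu and Wang (2024) use the generator to define the prior, and maximize the evidence lower bound (ELBO) over the generator and a latent Gaussian distribution together. They prove consistency, and in examples with 10 and 100 observations they obtain credible bands that widen away from the data. Their conclusion raises the problem of keeping such advantages with fewer hyperparameters. We ask whether a generator of fixed size can pass the test above.

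It is known that empirical Bayes can select a degenerate prior (Petrone et al., 2014). In an overparameterized model, however, the objective does not depend on the unseen directions, so the optimizer decides what happens there. Existing results on this question are favorable. Duvenaud et al. (2016) interpret early stopping as variational inference. The closest work is Wenger et al. (2025), who train an affine image of a Gaussian on the expected loss of a linear model and show that the initial variance survives in the unseen directions. Marusic et al. (2026) observe the same behavior numerically. Soletskyi et al. (2024) and Brandon et al. (2026) study a different failure of variational training, the loss of modes of a multimodal target.

We show that a trained hidden layer reverses this conclusion once the sample is large. Our starting point is the balancedness of adjacent layers (Arora et al., 2018; Du et al., 2018; Min et al., 2021). For linear layers, balancedness is a matrix identity and controls singular values. For ReLU layers only its diagonal remains. Our main technical step recovers control of every singular value, over an unlimited number of discrete stochastic steps.

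The results are as follows.

- For ReLU generators of any depth, under the conditions in the abstract, we prove that the seen and unseen variances stay nearly equal when $n\gg k^2$. No stopping rule then calibrates both at high signal-to-noise ratio, and continued training shrinks the credible intervals at all inputs.
- For one ReLU hidden layer, fixed latent dimension and a frozen latent distribution, we prove that the two variances do separate when $k\ll n\ll k^2$.
- For one linear hidden layer with Gaussian initialization, we locate the transition exactly under the gradient flow of the full ELBO. This holds for every design of rank $n$ and every response vector.

Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, Section 5 evaluates the threshold, and Section 6 discusses limitations. The Appendix contains the formal assumptions and all proofs.

## 2 Implicit Generative Prior

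We observe $y=Xw+\epsilon$ with $\epsilon\sim N(0,I_n)$. The rows $x_1,\dots,x_n\in\mathbb R^D$ of $X$ are fixed feature vectors, such as the tangent features of a linearized network. Any known noise level can be absorbed into $X$ and $y$. We assume that $X$ has rank $n<D$ and write $P$ for the projection onto its row space. A vector $x$ is *unseen* if $Px=0$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_j$ is the $j$th largest singular value.

The prior is the law of $G(z)$ for $z\sim\pi_0=N(0,I_r)$, where
$$G(z)=b+Wh(z),\qquad h(z)=\phi(\Theta u(z))\in\mathbb R^k .$$
Here $u(z)\in\mathbb R^{d+1}$ is the output of the earlier layers with a 1 appended. With one hidden layer, $u(z)=(z,1)$ and $d=r$. The activation $\phi$ is the ReLU, a leaky ReLU or the identity, and $\phi'(0)$ is any number in $[0,1]$. The generator has more than $kD$ hyperparameters.

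Let $q_\alpha$ be a mean-field Gaussian distribution, parameterized by its means and the inverse softplus of its standard deviations. Up to a constant, the negative ELBO is
$$F=\tfrac12\,\mathbb E_{z\sim q_\alpha}\|e(z)\|^2+\mathrm{KL}(q_\alpha\,\|\,\pi_0),\qquad e(z)=XG(z)-y. \tag{1}$$
The 95% credible interval at $x$ is the shortest interval that contains $x^{\mathsf T}G(z)$ with $q_\alpha$-probability at least $0.95$.

Write $V(x)=\mathrm{Var}_{q_\alpha}\{x^{\mathsf T}G(z)\}$ and $\Sigma=\mathrm{Cov}_{q_\alpha}\{h(z)\}$. We compare
$$V^{\rm in}=\frac{\sum_iV(x_i)}{\sum_i\|x_i\|^2}=\frac{\mathrm{tr}(W^{\mathsf T}X^{\mathsf T}XW\Sigma)}{\|X\|_F^2},\qquad V^{\rm out}=\frac{\mathrm{tr}\{W^{\mathsf T}(I-P)W\Sigma\}}{D-n}. \tag{2}$$
The second quantity is the average of $V(x)$ over unseen unit vectors.

As a benchmark, take the exact posterior under the prior $N(0,\tau^2I_D)$, and put $\mathrm{SNR}=\tau^2\|X\|_F^2/n$. Jensen's inequality over the eigenvalues of $XX^{\mathsf T}$ gives
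$$V^{\rm out}_{\rm Bayes}=\tau^2,\qquad V^{\rm in}_{\rm Bayes}\le\frac{\tau^2}{1+\mathrm{SNR}}. \tag{3}$$
The correct ratio of the two variances is thus at least $1+\mathrm{SNR}$.

## 3 The Algorithm

At iteration $t$, Algorithm 1 of Liu and Wang (2024) draws $H$ latent vectors from $q_{\alpha_t}$ and takes a gradient step of size $\beta_t$. Let $\mathbb E_t$ be the average over these draws. The last two layers are updated by
$$
\begin{aligned}
W_{t+1}&=W_t-\beta_tX^{\mathsf T}\mathbb E_t[e_th_t^{\mathsf T}], & b_{t+1}&=b_t-\beta_tX^{\mathsf T}\mathbb E_te_t,\\
\Theta_{t+1}&=\Theta_t-\beta_t\Gamma_t, & \Gamma_t&=\mathbb E_t\big[\mathrm{diag}\{\phi'(\Theta_tu_t)\}\,W_t^{\mathsf T}X^{\mathsf T}e_t\,u_t^{\mathsf T}\big].
\end{aligned}\tag{4}
$$
In particular, $(I-P)W_t=(I-P)W_0$ for every $t$.

Our lower bound uses only (4). We call any sequence satisfying (4) a *run*. In a run, $\alpha_t$ and the earlier layers may change arbitrarily, and $\mathbb E_t$ may be the expectation under any distribution with finite second moments. A run is *stable* if, for all $t$,
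$$0\le\beta_t\big\{\|X\|^2(1+\mathbb E_t\|h_t\|^2)+\|XW_t\|^2\,\mathbb E_t\|u_t\|^2\big\}\le\tfrac12. \tag{5}$$
The expression in braces bounds the largest eigenvalue of the Gauss–Newton matrix in $(W,b,\Theta)$. Step sizes may depend on everything computed so far, so (5) can always be enforced by clipping $\beta_t$.

## 4 Theoretical Analysis

We use two assumptions, stated formally in Appendix A. Assumption 1 gives each initial parameter of the last two layers variance $s^2$ divided by its fan-in. It includes the PyTorch default used by Liu and Wang (2024). Assumption 2 requires $D\ge2n$, a condition number at most $\kappa$, and $k\|y\|^2\le R\|X\|_F^2$. If features and responses have unit mean square, the last condition holds with $R=1$ for all $k\le D$.

### 4.1 Lower bound on the width

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is a constant $C=C(\kappa,R,s,\varepsilon)$ with the following property. If $Ck/\sqrt n\le1/2$, then with probability at least $1-\varepsilon$ over the initialization, every stable run satisfies*
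$$|V_t^{\rm out}-V_t^{\rm in}|\le\frac{Ck}{\sqrt n}\,V_t^{\rm in}\qquad\text{for all }t\ge0 .$$

The constant does not depend on $D$, the latent dimension, the depth, the number of Monte Carlo draws or the noise level. To reach even $V_t^{\rm out}>2V_t^{\rm in}$ with probability above $\varepsilon$, a stable run needs $k>\sqrt n/(2C)$. It then has more than $D\sqrt n/(2C)$ hyperparameters.

The next two statements hold on the event of Theorem 4.1.

**Corollary 4.1.** *Let the true weights be $w\sim N(0,\tau^2I_D)$, independent of the randomness of the algorithm. Let $t$ be any iteration of a stable run, chosen from the data and the run, at which $V_t^{\rm in}\le M\,V^{\rm in}_{\rm Bayes}$. Given the data and the run, the 95% credible interval at a uniformly random unseen unit vector $x$ contains $x^{\mathsf T}w$ with probability at most $5\sqrt{M/(1+\mathrm{SNR})}$.*

The exact posterior has coverage $0.95$ with $M=1$. For NA-EB, nominal coverage at unseen inputs forces the variance at the training inputs to be too large by a factor of order $\mathrm{SNR}$.

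**Corollary 4.2.** *Run Algorithm 1 of Liu and Wang (2024) with deterministic step sizes. Let $\ell_t$ be the supremum, over all unit vectors $x\in\mathbb R^D$, of the length of the 95% credible interval at $x$. Almost surely, if the run is stable, then $\sum_t\beta_t\mathbf 1(\ell_t>\delta)<\infty$ for every $\delta>0$.*

Robbins–Monro schedules have $\sum_t\beta_t=\infty$. Outside a finite amount of training time, all intervals are therefore shorter than $\delta$ at once.

Our constant $C$ grows exponentially with $\kappa$ and $R$. The following deterministic version has small constants and needs neither assumption. Here $X^+$ is the pseudoinverse.

**Theorem 4.2.** *Put $S=\|\Theta_0\|_F^2+\|X^+(Xb_0-y)\|^2$. Every stable run satisfies, for all $t$ and $j$,*
$$\|\Theta_t\|_F^2+\sum_{i<t}\beta_i\,\mathbb E_i\|e_i\|^2\le S,\qquad -3\|X\|^2S\le\sigma_j(XW_t)^2-\sigma_j(XW_0)^2\le4\|X\|^2S .$$

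For example, take Assumption 1 with large $d$, but start $b_0$ at an interpolating solution. Then $S\approx s^2k$ and $\sigma_k(XW_0)^2\approx s^2\|X\|_F^2/k$. The bound keeps $XW_t$ injective once the effective rank $\|X\|_F^2/\|X\|^2$ exceeds about $3k^2$. In that case, two generated weight vectors that agree on the training inputs are equal.

### 4.2 Sharpness

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold with fixed $s,\kappa,R$, and that the generator has one hidden layer and fixed $r$. Keep $q_{\alpha_t}=\pi_0$, and let $\mathbb E_t$ be the expectation under $\pi_0$. Let $n/k\to\infty$ and $n/k^2\to0$, and fix $\delta>0$. With probability tending to one, every sufficiently small constant step size gives a stable run with an iteration $t$ such that*
$$V_t^{\rm in}\le\delta V_0^{\rm in},\qquad V_t^{\rm out}\ge(1-\delta)V_0^{\rm out}.$$
*Moreover, $V_0^{\rm in}$ and $V_0^{\rm out}$ converge in probability to the same positive constant.*

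Thus the order $k^2$ in Theorem 4.1 cannot be lowered, even for the ReLU. For the identity activation we can train all parameters, including $\alpha$, and follow them to infinite time. Define
$$n_c(k,r)=k\Big(1+\sqrt{1+k/r}\Big)^2 .$$

**Theorem 4.4.** *Let $G(z)=b+W(Uz+c)$ have the Gaussian initialization of Assumption 1, with any initial $\alpha$. Let $(W,b,U,c,\alpha)$ follow the gradient flow of (1), for any $X$ of rank $n$ and any $y$. Suppose that*
$$k\to\infty,\qquad r/k\to\psi\in[0,\infty),\qquad n/n_c(k,r)\to\lambda\in(0,\infty),\qquad (D-n)/k\to\infty .$$

1. *If $\lambda>1$, then with probability tending to one, $\mathrm{Cov}_{q_{\alpha_t}}\{G_t(z)\}\to0$ as $t\to\infty$.*
2. *If $\lambda<1$, there is $c_0>0$ such that, with probability tending to one, $\liminf_{t}V_t^{\rm out}\ge c_0$.*
3. *If $\psi=0$ and $r\to\infty$, then $\liminf_tV_t^{\rm out}$ and $\limsup_tV_t^{\rm out}$ both converge in probability to $s^4\max(1-\lambda,0)$.*

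The initial prior has unseen variance $s^4+o_P(1)$. Part 3 says that, when $1\ll r\ll k$, each observation removes a fraction $r/k^2$ of it, although no observation carries information about those directions.

## 5 Numerical Values

The table evaluates $n_c(k,r)$ at widths and latent dimensions used by Liu and Wang (2024).

| | $r=20$ | $r=60$ | $r=100$ | $r=140$ |
|---|---|---|---|---|
| $k=64$ | 595 | 380 | 333 | 312 |
| $k=128$ | 1772 | 982 | 806 | 727 |

Their extrapolation examples have sample sizes well below these values, and several of their benchmarks have sample sizes far above them. The comparison indicates scale only, because those experiments use nonlinear networks. We have run no simulations.

## 6 Conclusion

In the setting of Theorem 4.1, the guarantees for NA-EB cannot be extended to calibrated uncertainty with a generator of fixed width. The number of hyperparameters per weight must grow at least like $\sqrt n$.

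The bound concerns a Gaussian likelihood that is linear in the weights, full-batch steps, fan-in initialization, and a common learning rate for the last two layers. It does not cover Adam or nonlinear base networks, and it does not conflict with consistency. It is a property of the training rule: freezing the hidden layers and $q_\alpha$ keeps $V^{\rm out}$ constant at any width. For ReLU generators, the exact threshold for growing $r$, for several hidden layers, or with $q_\alpha$ trained remains open.

# Appendix

## A Assumptions for Theoretical Analysis

**Assumption 1.** The entries of $W_0$, $b_0$ and $\Theta_0$ are independent of each other and of the data. They are all centered Gaussian or all centered uniform. Those of $W_0$ and $b_0$ have variance $s^2/k$, and those of $\Theta_0$ have variance $s^2/d$.

**Assumption 2.** We have $D\ge2n$, the condition number of $XX^{\mathsf T}$ is at most $\kappa$, and $k\|y\|^2\le R\|X\|_F^2$.

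The PyTorch default is the uniform case of Assumption 1 with $s^2=1/3$.

## B Overview of the Proof

Divide $X$ and $y$ by $\|X\|$ and multiply $\beta_t$ by $\|X\|^2$. This preserves (2), (4), (5) and both assumptions. Except in the proof of Theorem 4.4, we therefore take $\|X\|=1$. Put
$$K=XX^{\mathsf T},\qquad A_t=XW_t,\qquad \mu=s^2\|X\|_F^2/k .$$
Under Assumption 2, $\kappa^{-1}I\preceq K\preceq I$ and $s^2n/(\kappa k)\le\mu\le s^2n/k$.

We compare the run with ordinary gradient descent,
$$\bar w_{t+1}=\bar w_t-\beta_tX^{\mathsf T}g_t,\qquad g_t=X\bar w_t-y,$$
so that $g_{t+1}=(I-\beta_tK)g_t$. Each proof specifies $\bar w_0$. Define
$$v_t=b_t-\bar w_t,\qquad \omega_t(z)=e_t(z)-g_t=A_th_t(z)+Xv_t,\qquad a_t=(\mathbb E_t\|\omega_t\|^2)^{1/2},$$
$$S_t=\|\Theta_t\|_F^2+\|v_t\|^2,\qquad I_t=\sum_{i<t}\beta_ia_i^2,\qquad J_t=\sum_{i<t}\beta_i\|g_i\|\,\|\mathbb E_ih_i\| .$$

The lower bound has four steps.

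1. Homogeneity of $\phi$ bounds the accumulated loss $I_t$ by $S_0$, up to terms involving $g_t$ (Lemma 1(i)).
2. The singular values of $A_t$ move by an amount controlled by $I_t$, $J_t$ and $S_t$ (Lemma 1(ii)). This needs no bound on $A_t-A_0$.
3. The residuals $g_t$ are nearly orthogonal to the columns of $A_0$, uniformly over step sizes (Lemma 2). A Grönwall argument then absorbs them (Proposition 1).
4. The singular values start near $\sqrt\mu\asymp\sqrt{n/k}$ (Lemma 3) and move by $O(\sqrt k)$. Hence both variances in (2) stay close to $s^2\,\mathrm{tr}(\Sigma_t)/k$.

## C Proofs of the Lower Bound

### C.1 Proof of Theorem 4.1

Take $\bar w_0=b_0$. Then $\mathbb E\|\Theta_0\|_F^2\le2s^2k$ and
$$\mathbb E\|g_0\|^2=\mu+\|y\|^2\le(1+R/s^2)\mu .$$
For a fixed $\xi\in\mathbb R^n$ we have $\mathbb E\|A_0^{\mathsf T}\xi\|^2=s^2\|X^{\mathsf T}\xi\|^2\le s^2\|\xi\|^2$. Since $g_0$ is independent of $A_0$ and $\|I-K\|\le1-1/\kappa$,
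$$\mathbb E\sum_{j\ge0}\|A_0^{\mathsf T}(I-K)^jg_0\|\le s\kappa\,\mathbb E\|g_0\| .$$

Let $C_1,C_2,C_3$ denote constants depending only on $(\kappa,R,s,\varepsilon)$. By choosing $C$ large, we may assume that $n/k^2$ exceeds any such constant. Markov's inequality and Lemma 3 show that, with probability at least $1-\varepsilon$,
$$\|\Theta_0\|_F\le C_1\sqrt k,\qquad\|g_0\|\le C_1\sqrt\mu,\qquad\sum_{j\ge0}\|A_0^{\mathsf T}(I-K)^jg_0\|\le C_1\sqrt\mu,$$
$$\Big\|\frac{A_0^{\mathsf T}A_0}{\mu}-I\Big\|+\Big\|\frac{k\,W_0^{\mathsf T}(I-P)W_0}{s^2(D-n)}-I\Big\|\le C_1\sqrt{k/n}. \tag{6}$$

On this event, Proposition 1 applies with $m\ge\sqrt\mu/4$, $\gamma_0\le4C_1$ and $Q=4C_1$. Indeed, its bound satisfies
$$\delta_*\le C_2\sqrt k\le C_3\sqrt\mu\;k/\sqrt n\le m .$$
Thus all eigenvalues of $A_t^{\mathsf T}A_t$ equal $\mu\{1+O(k/\sqrt n)\}$, uniformly over $t$ and over stable runs. Since $(I-P)W_t=(I-P)W_0$, (2) and (6) show that each of $V_t^{\rm in}$ and $V_t^{\rm out}$ equals
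$$\{1+O(k/\sqrt n)\}\;s^2\,\mathrm{tr}(\Sigma_t)/k .$$
The theorem follows. ∎

### C.2 Proof of Theorem 4.2

Take $\bar w_0=b_0-X^+(Xb_0-y)$. Then $g_t=0$ and $J_t=0$ for all $t$, while $\omega_t=e_t$ and $S_0=S$. Lemma 1(i) gives $S_t+I_t\le S$, which proves the first claim.

For a unit vector $\xi$, Lemma 1(ii) gives
$$\big|\,\|A_t^{\mathsf T}\xi\|^2+(\xi^{\mathsf T}Xv_t)^2-\|A_0^{\mathsf T}\xi\|^2-(\xi^{\mathsf T}Xv_0)^2\,\big|\le3I_t .$$
We have $\|v_t\|^2+3I_t\le3S$ and $\|v_0\|^2+3I_t\le4S$. Hence the eigenvalues of $A_tA_t^{\mathsf T}-A_0A_0^{\mathsf T}$ lie in $[-3S,4S]$. Weyl's inequality completes the proof. ∎

### C.3 Proof of Corollary 4.1

The vector $(I-P)w$ is independent of the data and the run. Conditionally on them, $x^{\mathsf T}w\sim N(0,\tau^2)$ for each unseen unit vector $x$. By Chebyshev's inequality, the credible interval has length at most $2\sqrt{20V_t(x)}$. Its coverage is at most this length divided by $\tau\sqrt{2\pi}$.

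Average over $x$ and use Jensen's inequality and $V_t^{\rm out}\le\frac32V_t^{\rm in}$. The coverage is at most $\sqrt{60V_t^{\rm in}/\pi}\,/\tau\le5\sqrt{V_t^{\rm in}}/\tau$. Now apply (3). ∎

### C.4 Proof of Corollary 4.2

By Section C.1, $\sigma_k(A_t)\ge m$, and $\|W_t\|\le\|(I-P)W_0\|+\sqrt\kappa\,\|A_t\|$ is bounded. So $L=\sup_t\|W_t\|/m$ is finite, and
$$\|G_t(z)-G_t(z')\|\le L\,\|e_t(z)-e_t(z')\|\qquad\text{for all }z,z',t .$$
Fix a rational $\zeta\in(0,\delta/(2L))$ and let $p_t=q_{\alpha_t}(\|e_t\|>\zeta)$. If $p_t\le0.05$, then $\ell_t\le\delta$. It therefore suffices to prove $\sum_t\beta_tp_t<\infty$.

Let $z_t$ be the first draw at iteration $t$. Theorem 4.2 gives
$$\sum_t\beta_t\mathbf 1(\|e_t(z_t)\|>\zeta)\le HS/\zeta^2 .$$
The summands are uniformly bounded, because (5) forces $\beta_t\le1/2$. Their conditional expectations given the past are $\beta_tp_t$. By Lévy's conditional Borel–Cantelli lemma, a series of uniformly bounded, nonnegative, adapted variables and the series of their conditional expectations converge on the same event, up to a null set. Applying this to all rational $\zeta$ completes the proof. ∎

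## D Proofs of Sharpness

### D.1 Proof of Theorem 4.3

The argument is of lazy-training type (Chizat et al., 2019). Put $g_0=Xb_0-y$. We have $\mu=o(k)$ and $\|g_0\|^2=O_P(\mu)$, and by Lemma 3 the left side of (6) is $o_P(1)$. Also
$$S\le\|\Theta_0\|_F^2+\kappa\|g_0\|^2=O_P(k).$$
Since $\mathbb E_tuu^{\mathsf T}=I$, we have $\mathbb E_t\|h_t\|^2\le\|\Theta_t\|_F^2$. As long as the preceding steps satisfy (5), Theorem 4.2 bounds $\mathbb E_t\|h_t\|^2$ and $\|A_t\|^2$ by $\|A_0\|^2+4S=O_P(k)$. By induction, every sufficiently small constant $\beta\le1/k$ gives a stable run. Fix $L>0$ and choose $T$ with $L/k\le\beta T\le(L+1)/k$.

For any matrix $W^*$, put $e_t^*=XW^*h_t+g_0$. By (4) and (5), one step changes $\|W_t-W^*\|_F^2+\|b_t-b_0\|^2$ by at most
$$-2\beta\,\mathbb E_t\langle e_t,e_t-e_t^*\rangle+\tfrac12\beta\,\mathbb E_t\|e_t\|^2\le-\tfrac12\beta\,\mathbb E_t\|e_t\|^2+\beta\,\mathbb E_t\|e_t^*\|^2 .$$
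Summing gives
$$\beta\sum_{t<T}\mathbb E_t\|e_t\|^2\le2\|W_0-W^*\|_F^2+2\beta\sum_{t<T}\mathbb E_t\|e_t^*\|^2. \tag{7}$$

**Step 1: the hidden layer barely moves.** With $W^*=W_0$, the right side of (7) is $O_P(\mu)$. For all $t\le T$, the Cauchy–Schwarz inequality then gives
$$\mathbb E_{\pi_0}\|h_t-h_0\|^2\le\|\Theta_t-\Theta_0\|_F^2\le\beta T\,(r+1)\max_{i<T}\|A_i\|^2\;\beta\sum_{i<T}\mathbb E_i\|e_i\|^2=O_P(\mu)=o_P(k).$$
The rows $\theta_1,\dots,\theta_k$ of $\Theta_0$ are independent with a fixed law on $\mathbb R^{r+1}$. By the law of large numbers, $\mathrm{tr}(\Sigma_0)/k\to\bar v$ in probability, where $\bar v=\mathbb E\,\mathrm{Var}_{\pi_0}\phi(\theta_1^{\mathsf T}u)>0$. Hence $V_0^{\rm in}=s^2\bar v+o_P(1)$, and $V_t^{\rm out}=s^2\bar v+o_P(1)$ uniformly in $t\le T$.

**Step 2: the seen variance falls.** Fix $\zeta>0$. Choose a set of $M$ points in $\mathbb R^{r+1}$ whose mean squared distance from $\theta_1$ is at most $\zeta$. Group the hidden units by the point nearest to their row. Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^k$ that are constant on groups. It has rank at most $M$. Since $\phi$ is 1-Lipschitz,
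$$\mathbb E_{\pi_0}\|(I-\Pi)h_0\|^2\le\{\zeta+o_P(1)\}k .$$

Take $W^*=W_0-PW_0\Pi$. Then $\|W_0-W^*\|_F^2\le\kappa M\|A_0\|^2$ and $e_t^*=A_0(I-\Pi)h_t+g_0$. By (7) and Step 1,
$$\min_{t<T}V_t^{\rm in}\le\frac{s^2}{\mu k}\min_{t<T}\mathbb E_t\|e_t\|^2\le s^2\Big\{\frac{2\kappa M}{L}+2\zeta+o_P(1)\Big\}.$$
Choose first $\zeta$ and then $L$ so that $2\kappa M/L+2\zeta<\delta\bar v$. ∎

### D.2 Proof of Theorem 4.4

**Step 1: limit points.** Put $\Theta=(U,c)$. The function $F$ is smooth and nonnegative, so its gradient flow exists for all time. With $Y=X^{\mathsf T}\mathbb E_{q_\alpha}[eu^{\mathsf T}]$, the flow has $\dot W=-Y\Theta^{\mathsf T}$ and $\dot\Theta=-W^{\mathsf T}Y$. Since $PY=Y$, the matrix
$$\Delta=W^{\mathsf T}PW-\Theta\Theta^{\mathsf T}$$
is constant. This is the balancedness law cited in Section 1. If $X\bar w=y$, we also have
$$\frac{d}{dt}\big(\|\Theta\|_F^2+\|b-\bar w\|^2\big)=-2\,\mathbb E_{q_\alpha}\|e\|^2. \tag{8}$$
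Thus $\Theta$ and $b$ are bounded. So is $W$, because $\Delta$ and $(I-P)W$ are constant. So is $\alpha$, because the KL term never exceeds the initial value of $F$. Every limit point of this bounded gradient flow is stationary.

At a stationary point, (8) gives $e\equiv0$, and hence $PWU=0$. The first term of (1) then vanishes for every $\alpha$. Stationarity in $\alpha$ therefore forces $q_\alpha=\pi_0$, so that $\Sigma=UU^{\mathsf T}$.

At a limit point, $\Delta+cc^{\mathsf T}=W^{\mathsf T}PW-UU^{\mathsf T}$ is thus a difference of positive semidefinite matrices whose product is zero. So $UU^{\mathsf T}$ is the negative part of $\Delta+cc^{\mathsf T}$. Let $\delta_1\le\dots\le\delta_k$ be the eigenvalues of $\Delta$. Rank-one interlacing gives
$$\sum_{j\ge2}\max(-\delta_j,0)\le\|U\|_F^2\le\sum_{j\ge1}\max(-\delta_j,0). \tag{9}$$
By Lemma 3, $V^{\rm out}=\{1+o_P(1)\}s^2\|U\|_F^2/k$, uniformly over limit points. If $\Delta\succ0$, every limit point has $U=0$, and the covariance of $G_t(z)$ tends to zero.

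**Step 2: the spectrum of $\Delta$.** We have
$$\Delta=s^2(Z_1/k-Z_2/r),$$
where $Z_1$ and $Z_2$ are independent standard $k\times k$ Wishart matrices with $n$ and $r+1$ degrees of freedom.

*Case $\psi=0$.* Here $n\sim\lambda k^2/r\gg k$. By the usual bounds on singular values of Gaussian matrices (Vershynin, 2018), $\|Z_1/n-I\|=o_P(1)$, and $Z_2/k$ is within $o_P(1)$ of a projection of rank $r+1$. So $r\Delta/(s^2k)$ has $r+1$ eigenvalues equal to $\lambda-1+o_P(1)$, and the others equal $\lambda+o_P(1)$, all uniformly. If $\lambda>1$, then $\Delta\succ0$ with probability tending to one. For every $\lambda$, (9) gives
$$\max(1-\lambda,0)-o_P(1)\le\frac{\|U\|_F^2}{s^2k}\le\frac{r+1}{r}\max(1-\lambda,0)+o_P(1).$$
This proves all three parts when $\psi=0$.

*Case $\psi>0$.* Put $\vartheta=\sqrt{1+1/\psi}$ and $\nu_c=(1+\vartheta)^2$, so that $n/k\to\nu=\lambda\nu_c$. We use the following known facts for $\nu>1$ (Wachter, 1980; Johnstone, 2008; Bai and Silverstein, 2010). The empirical spectral distribution of $Z_1^{-1}Z_2$ converges in probability to a law whose support has right endpoint
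$$E(\nu)=\Big(\frac{\sqrt{\psi\nu}+\sqrt{\nu+\psi-1}}{\nu-1}\Big)^2 .$$
The largest eigenvalue converges to $E(\nu)$, and the smallest eigenvalue of $Z_1/k$ converges to $(\sqrt\nu-1)^2$.

The function $E$ is strictly decreasing. The identities $\nu_c-1=\vartheta^2+2\vartheta$ and $\nu_c+\psi-1=\psi(\vartheta^2+\vartheta-1)^2$ show that $E(\nu_c)=\psi$.

If $\lambda>1$, then $E(\nu)<\psi$. With probability tending to one, $Z_2/r\prec Z_1/k$, that is, $\Delta\succ0$. This proves part 1.

Now let $\lambda<1$. Adding degrees of freedom to $Z_1$ only increases $\Delta$, so in bounding the left side of (9) from below we may assume $1<\nu<\nu_c$. Then $E(\nu)>\psi$. For some $c_1>0$, with probability tending to one, there is a subspace of dimension at least $c_1k$ on which
$$\xi^{\mathsf T}Z_2\xi/r\ge(1+c_1)\,\xi^{\mathsf T}Z_1\xi/k .$$
Hence at least $c_1k$ eigenvalues of $\Delta$ lie below $-c_1s^2(\sqrt\nu-1)^2/2$. Part 2 follows from (9). ∎

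## E Lemmas

**Lemma 1.** *Let $\|X\|=1$. For every stable run and every $\bar w_0$, the following hold.*

*(i) For all $t$,*
$$S_{t+1}\le S_t-\beta_ta_t^2+2\beta_t\|A_t^{\mathsf T}g_t\|\,\|\mathbb E_th_t\|+2\beta_t^2\|A_t^{\mathsf T}g_t\|^2\,\mathbb E_t\|u_t\|^2 .$$

*(ii) For a unit vector $\xi\in\mathbb R^n$, put $N_t=\{\|A_t^{\mathsf T}\xi\|^2+(\xi^{\mathsf T}Xv_t)^2\}^{1/2}$. Then*
$$N_t\le(N_0^2+3I_t)^{1/2}+J_t,\qquad N_0\le(N_t^2+3I_t)^{1/2}+J_t .$$

*Proof.* We omit the index $t$ within a step.

(i) Homogeneity gives $\mathrm{diag}\{\phi'(\Theta u)\}\Theta u=h$, so $\langle\Theta,\Gamma\rangle=\mathbb E\langle e,Ah\rangle$. Also $v_{t+1}=v-\beta X^{\mathsf T}\mathbb E\omega$. Using $e=\omega+g$ and $\omega=Ah+Xv$, we obtain
$$S_{t+1}-S_t=-2\beta a^2-2\beta\langle A^{\mathsf T}g,\mathbb Eh\rangle+\beta^2\big(\|\Gamma\|_F^2+\|X^{\mathsf T}\mathbb E\omega\|^2\big).$$
By the Cauchy–Schwarz inequality, $\|X^{\mathsf T}\mathbb E\omega\|\le a$ and
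$$\|\Gamma\|_F^2\le2\big(\|A\|^2a^2+\|A^{\mathsf T}g\|^2\big)\,\mathbb E\|u\|^2 .$$
Condition (5) gives $\beta(1+2\|A\|^2\mathbb E\|u\|^2)\le1$, and (i) follows.

(ii) Let $B=(A,Xv)$ and $\tilde h=(h,1)$, so that $B\tilde h=\omega$ and $N_t=\|B^{\mathsf T}\xi\|$. Split the update into two moves:
$$B^\circ=B-\beta K\,\mathbb E[\omega\tilde h^{\mathsf T}],\qquad B_{t+1}=B^\circ-\beta Kg\,(\mathbb Eh^{\mathsf T},0).$$
For the first move,
$$\|B^{\circ\mathsf T}\xi\|^2-\|B^{\mathsf T}\xi\|^2=-2\beta\,\mathbb E[(\xi^{\mathsf T}K\omega)(\xi^{\mathsf T}\omega)]+\beta^2\big\|\mathbb E[(\xi^{\mathsf T}K\omega)\tilde h]\big\|^2 .$$
Its absolute value is at most $2\beta a^2+\beta^2a^2\,\mathbb E\|\tilde h\|^2\le3\beta a^2$. The second move changes the norm itself by at most $\beta\|g\|\|\mathbb Eh\|$.

For nonnegative numbers, $\{(x+J)^2+\zeta\}^{1/2}\le(x^2+\zeta)^{1/2}+J$. Induction over the moves therefore gives the first inequality. The bounds on both moves are two-sided, so induction in the reverse order gives the second. ∎

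**Lemma 2.** *Let $\beta_t\in[0,1]$ and $g_{t+1}=(I-\beta_tK)g_t$. For every matrix $M$ with $n$ columns and $p\in\{1,2\}$,*
$$\sum_{t\ge0}\beta_t\|Mg_t\|^p\le\sum_{j\ge0}\|M(I-K)^jg_0\|^p .$$

*Proof.* Hold the sequence $(\beta_t)$ fixed, and take auxiliary independent trials with success probabilities $\beta_0,\beta_1,\dots$. Let $T_t$ count the successes in the first $t$ trials. Since $I-\beta K=(1-\beta)I+\beta(I-K)$,
$$g_t=\sum_j\Pr(T_t=j)\,(I-K)^jg_0 .$$
Apply Jensen's inequality, multiply by $\beta_t$ and sum over $t$. The resulting coefficient $\sum_t\beta_t\Pr(T_t=j)$ is the probability that a $(j+1)$th success occurs, so it is at most one. ∎

**Lemma 3.** *Under Assumption 1, let $M$ be a fixed matrix with $D$ columns, $\|M\|\le1$ and $\|M\|_F^2\ge k$. For an absolute constant $C_0$,*
$$\mathbb E\,\Big\|\frac{k\,W_0^{\mathsf T}M^{\mathsf T}MW_0}{s^2\|M\|_F^2}-I\Big\|\le\frac{C_0\sqrt k}{\|M\|_F}.$$

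*Proof.* This is a standard net argument (Vershynin, 2018). For a unit vector $\xi\in\mathbb R^k$, the entries of $\sqrt k\,W_0\xi/s$ are independent and centered, with unit variance and uniformly bounded sub-Gaussian norm. Since $\|M^{\mathsf T}M\|_F\le\|M\|_F$, the Hanson–Wright inequality gives, for an absolute $c>0$,
$$\Pr\Big(\Big|\frac{k\|MW_0\xi\|^2}{s^2\|M\|_F^2}-1\Big|>\zeta\Big)\le2\exp\{-c\|M\|_F^2\min(\zeta,\zeta^2)\}.$$
The operator norm is at most twice the maximum over a $1/4$-net of size at most $9^k$. Take a union bound and integrate over $\zeta$. ∎

## F Propositions

**Proposition 1.** *Let $\|X\|=1$, $K\succeq\kappa^{-1}I$ and $\bar w_0=b_0$. Put $m=\sigma_k(A_0)/2>0$ and $\gamma_0=\|g_0\|/m$. Let $Q>0$ satisfy $\sum_{j\ge0}\|A_0^{\mathsf T}(I-K)^jg_0\|\le mQ$, and define*
$$\delta_*=4(\|\Theta_0\|_F+Q)\exp(4+5\kappa\gamma_0+50\kappa\gamma_0^2).$$
*If $\delta_*\le m$, then every stable run satisfies $|\sigma_j(A_t)-\sigma_j(A_0)|\le\delta_*$ for all $t$ and $j$.*

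*Proof.* Put $\Phi_t=S_t+I_t/4+J_t^2$. Since $v_0=0$, Lemma 1(ii) gives, for every unit vector $\xi$,
$$\big|\,\|A_t^{\mathsf T}\xi\|-\|A_0^{\mathsf T}\xi\|\,\big|\le\sqrt{3I_t}+J_t+\sqrt{S_t}\le4\sqrt{\Phi_t}. \tag{10}$$
By the Courant–Fischer theorem, each singular value moves by at most $4\sqrt{\Phi_t}$. We prove $4\sqrt{\Phi_t}\le\delta_*$ by induction. It holds at $t=0$ because $\Phi_0=\|\Theta_0\|_F^2$.

Let $\gamma_i=\|g_i\|/m$ and $\chi_i=\|A_0^{\mathsf T}g_i\|/m$. Lemma 2 gives
$$\sum_i\beta_i\gamma_i\le\kappa\gamma_0,\qquad\sum_i\beta_i\gamma_i^2\le\kappa\gamma_0^2,\qquad\sum_i\beta_i\chi_i\le Q,\qquad\sum_i\beta_i\chi_i^2\le Q^2. \tag{11}$$

Suppose that the claim holds up to time $t$. Fix $i\le t$ and omit this index. Then $\sigma_k(A)\ge m$. Put $p=\|A^{\mathsf T}g\|/m$. We have
$$\|\mathbb Eh\|\le\frac{a+\sqrt S}{m},\qquad\|\mathbb Eh\|^2\le S\,\mathbb E\|u\|^2,\qquad2\beta m^2\,\mathbb E\|u\|^2\le1,\qquad p\le\chi+4\gamma\sqrt\Phi .$$
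These follow, in order, from $A\,\mathbb Eh=\mathbb E\omega-Xv$, from $\|h\|\le\|\Theta\|_F\|u\|$, from (5), and from (10). Lemma 1(i) and the definition of $J$ now give
$$
\begin{aligned}
S_{i+1}-S_i&\le\beta\{-a^2+2p(a+\sqrt S)+p^2\},\\
J_{i+1}^2-J_i^2&\le\beta\{2\gamma J(a+\sqrt S)+\gamma^2S/2\}.
\end{aligned}
$$
Add these to $(I_{i+1}-I_i)/4=\beta a^2/4$. The inequalities $2pa\le a^2/2+2p^2$ and $2\gamma Ja\le a^2/4+4\gamma^2J^2$ remove all terms in $a$, leaving
$$
\begin{aligned}
\Phi_{i+1}-\Phi_i&\le\beta\{3p^2+2p\sqrt S+4\gamma^2J^2+2\gamma J\sqrt S+\gamma^2S/2\}\\
&\le\beta\{6\chi^2+2\chi\sqrt\Phi+(100\gamma^2+9\gamma)\Phi\}\\
&\le\beta\{6\chi^2/Q^2+\chi/Q+100\gamma^2+9\gamma\}\,(\Phi+Q^2).
\end{aligned}
$$
Iterating over $i\le t$ and using (11),
$$\Phi_{t+1}+Q^2\le(\|\Theta_0\|_F^2+Q^2)\exp(7+9\kappa\gamma_0+100\kappa\gamma_0^2).$$
Therefore $4\sqrt{\Phi_{t+1}}\le\delta_*$, which completes the induction. ∎
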